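\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\z}{\mathbf z}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\gap}{\underline\lambda}

\title{On interacting stochastic mirror descent without strong convexity: exponential convergence and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicas of stochastic mirror descent that are coupled through a graph are known to reach a stationary regime exponentially fast if the drift is the gradient of a strongly convex function of the mirror variable. This hypothesis fails for every Lipschitz objective and on every bounded domain. We remove it in two ways. If that function is convex with a nonempty bounded set of minimizers, convergence is still exponential, at every noise level, with a rate independent of the graph and of the number of particles. For general mirror maps, where the drift need not be a gradient, we treat minima of any order $p>1$ at small effective noise. On graphs whose vertices have comparable Green functions, every particle has error of order $s^p$ and relaxes at a rate of order $s^{p-2}$, where $s$ solves an explicit scalar equation. Both orders are sharp for each objective.
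\end{abstract}

\section{Introduction}

A first-order method with a constant step size and noisy gradients settles into a stationary regime around the minimizer. Its performance is described by the error in that regime and by the time needed to reach it. We study both quantities when several replicas of the method are coupled.

Let $f$ be a convex function with minimizer $x^*$ over a closed convex set $\cX\subset\R^d$, and let $\Phi$ be a mirror map. Interacting stochastic mirror descent (ISMD) is the system
\begin{equation}\label{eq:ismd}
dz^i_t=-\nabla f(x^i_t)\,dt+\theta\sum_{j=1}^NA_{ij}(z^j_t-z^i_t)\,dt+\sigma\,dB^i_t,\qquad x^i_t=\nabla\Phi^*(z^i_t),\quad i=1,\dots,N.
\end{equation}
Here $A$ is doubly stochastic, $\theta\ge0$ is the interaction strength, $\sigma>0$, and the $B^i$ are independent Brownian motions. Borovykh, Kantas, Parpas and Pavliotis \cite{BKPP} take $\theta=1$ and assume that $\nabla f\circ\nabla\Phi^*=\nabla\cV$ for a $\kappa$-strongly convex \emph{mirrored objective} $\cV$. With $\gap$ the spectral gap of the graph, their main result is
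\begin{equation}\label{eq:old}
\int_0^Te^{K_1\kappa(t-T)}\,\E[f(x^i_t)-f(x^*)]\,dt\le K_2\Big(\frac12e^{-K_1\kappa T}+\frac{\sigma^2}{2N}+\frac{N-1}N\frac{d\sigma^2}{\gap+\kappa}\Big).
\end{equation}
They also obtain convergence to stationarity at a rate proportional to $\kappa$. For $\kappa=0$ they obtain only a time-averaged bound with a transient of order $1/T$.

The hypothesis is restrictive in two ways. If $f$ is Lipschitz or $\cX$ is bounded, then $\nabla\cV$ is bounded, which forces $\kappa=0$. Moreover, $\cV$ exists only when the Hessians of $f$ and $\Phi^*$ commute at corresponding points. We show that exponential convergence, uniformly in $N$, needs neither $\kappa>0$ nor the existence of $\cV$. The noise keeps returning each particle to a region where the objective is curved, and this produces an effective curvature.

\subsection{Related Literature}

The system \eqref{eq:ismd} goes back to Raginsky and Bouvrie \cite{RB}, and the long-time behavior of one particle is studied in \cite{MS}. The sequel \cite{BKPP2} to \cite{BKPP} treats different local objectives. Its exponential rates rest on strong convexity.

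For Euclidean decentralized SGD, Vogels, Hendrikx and Jaggi \cite{VHJ} replace the spectral gap by an effective number of neighbors, and they characterize the rate of a quadratic model by a self-consistent equation. Our quantity $1/(2\gamma G(\gamma))$ is a continuous-time version of their number. Takezawa, Koloskova and Stich \cite{TKS} give error bounds involving the whole spectrum. Versini, Mangold and Dieuleveut \cite{VMD} prove geometric convergence to stationarity and expand the stationary variance, under strong convexity. For a single Euclidean chain at a flat minimum, Zhang, Mao and Mukherjee \cite{ZMM} prove geometric convergence and identify the scale of the invariant law. For $p\ge2$, theirs is the closest result to ours when $N=1$.

Every log-concave law has a spectral gap \cite{Bob}, so the difficulty lies in uniformity in $N$. The uniform inequalities we know of require weak or mean-field interaction, or a confinement that is strongly convex up to a perturbation \cite{Led,GLWZ,BBD}. The related bounds of Barthe and Klartag \cite{BK} require symmetry. All of these concern reversible dynamics. To our knowledge, none gives a uniform rate for a general convex confinement of linear growth on arbitrary graphs at arbitrary coupling.

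Our proofs combine several known devices. These are the random walk representation of \cite{HS,DGI}, synchronous coupling with variable curvature \cite{CFG,Mon}, subtraction of an Ornstein--Uhlenbeck process \cite{DD}, the variational formula of \cite{BD}, coupling by a shift \cite{Wang}, and the Alexandrov--Bakelman--Pucci contact set \cite{CC}. What makes them work uniformly in $N$ is Proposition \ref{prop:conf}. It bounds the effect of an arbitrary control on all particles at once by a single scalar equation.

\subsection{Contributions and Organization}

Below, $D$ is the largest initial distance of a particle from the minimizer, in the mirror variable.
\begin{itemize}
\item \emph{The exponential transient in \eqref{eq:old} survives at $\kappa=0$, without time averaging.} If $\cV$ is convex with a nonempty bounded set of minimizers, then
\[
\frac1N\sum_i\E[f(x^i_t)-f(x^*)]\le Ce^{CD-ct}+\frac{\sigma^2}{2N}\|\Delta\Phi^*\|_\infty+\frac{L}{4\mu^2}\frac{N-1}N\frac{d\sigma^2}{\gap+\kappa}.
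\]
Here $L$ is the smoothness constant of $f$, $\mu$ is the convexity modulus of $\Phi$, and $c,C>0$ do not depend on $N$ or $A$. The law of each particle converges at the same rate (Theorem \ref{thm:convex}). The condition on the minimizers is necessary.

\item \emph{For general mirror maps we determine both the error and the rate.} At a minimum of order $p>1$, let $s$ solve $s^2=\sigma^2G(s^{p-2})$, with $G$ the Green function \eqref{eq:G}, and suppose that $s$ is small. After a burn-in, every particle satisfies
\[
\E[f(x^i_t)-f(x^*)]\asymp s^p,\qquad\text{and its relaxation time is }\asymp s^{2-p}
\]
(Theorems \ref{thm:error} and \ref{thm:sharp}). The constants depend on the network only through a ratio $\chi$ of Green functions, which equals one on vertex-transitive graphs. The upper bound on the error does not involve $\chi$. For $p=2$ and bounded $\cX$ it gives a last-iterate form of \eqref{eq:old} for each particle at every noise level.

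\item \emph{Interaction changes the order of the convergence rate.} As it lowers the error, it speeds up relaxation if $p<2$ and slows it down if $p>2$.
\end{itemize}

Section \ref{sec:back} contains the assumptions and the results we quote. Section \ref{sec:ismd} bounds the error of each particle, and Section \ref{sec:stat} proves convergence to stationarity. The deterministic estimates on the drift are in the Appendix.

\subsubsection{Notation}

The norm $|\cdot|$ is Euclidean, $\mathbb B_r$ is the closed ball of radius $r$ about $0$, and $m(v)=|v|\wedge1$. For a set, $|S|$ is its Lebesgue measure. For a random variable, $\|\cdot\|_k$ is the $L^k$ norm. We write $\z=(z^1,\dots,z^N)$, and $N\times N$ matrices act on the particle index. The Wasserstein distance is $W_2(\nu,\nu')=\inf\|Z-Z'\|_2$ over couplings, and $\KL$ is relative entropy. The $i$th marginal of a law $\pi$ on $\R^{dN}$ is $\pi^i$. Initial states are deterministic and $D=\max_i|z^i_0-z^*|$. Positive constants $c,C$ may change from line to line.

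\section{Background}\label{sec:back}

\subsection{Preliminaries}

Throughout, $f:\R^d\to\R$ is convex and differentiable, and $\Phi$ is closed and $\mu$-strongly convex on $\cX$. Hence $Q=\nabla\Phi^*$ is a $\mu^{-1}$-Lipschitz map from $\R^d$ into $\cX$. We put $b=\nabla f\circ Q$. Each theorem uses one of the following assumptions.

\begin{assumption}[Convex mirrored objective]\label{ass:V}
The gradient $\nabla f$ is $L$-Lipschitz, $\Phi^*\in C^2$, and $b=\nabla\cV$ for a convex $\cV$ whose set of minimizers is nonempty and bounded. We fix a minimizer $z^*$ and put $x^*=Q(z^*)$. The modulus of strong convexity of $\cV$ is $\kappa\ge0$.
\end{assumption}

\begin{assumption}[Minimum of order $p>1$]\label{ass:p}
Either $\cX$ is bounded, or $\cX=\R^d$ and $\Phi=|\cdot|^2/2$. We have $x^*=Q(z^*)$, where $\nabla^2\Phi^*$ is Lipschitz near $z^*$ and $H=\nabla^2\Phi^*(z^*)$ is positive definite. For distinct $x,x'\in\cX$,
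\[
f(x)-f(x^*)\ge c\,m(x-x^*)^p,\qquad|\nabla f(x)-\nabla f(x')|\le C\big(m(x-x^*)+m(x'-x^*)\big)^{p-2}|x-x'|.
\]
\end{assumption}

In both cases $\nabla f(x^*)=0$; in the second, $x^*$ is interior because $Q$ is a local diffeomorphism. Smooth strongly convex objectives have order $2$. On a bounded domain, $|x-x^*|^p$ has order $p$, and so does $\sum_k|x_k-x^*_k|^p$ for $p\ge2$. The entropic mirror map on the simplex is covered by working in the affine hull.

Under either assumption $b$ is continuous and one-sided Lipschitz for a fixed inner product; see \eqref{eq:defect}. So \eqref{eq:ismd} has a unique global solution for every continuous driving path, and it depends continuously on that path and on the initial state.

\subsection{The effective noise}

Let $\cL=\theta(I-A)$ and $P_t=e^{-t\cL}$. We do not assume that $A$ is symmetric. Let $\gap$ be the minimum of $\langle v,\cL v\rangle$ over unit vectors $v\in\R^N$ with zero sum. We write $\mathbf E_i$ for expectation over a random walk $X$ with generator $-\cL$, started at $i$ and independent of the noise. Define
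\begin{equation}\label{eq:G}
G_i(\gamma)=\int_0^\infty e^{-2\gamma t}|P_t(i,\cdot)|^2dt,\qquad G(\gamma)=\max_iG_i(\gamma).
\end{equation}
For symmetric $A$, $G_i(\gamma)=\frac12[(\gamma+\cL)^{-1}]_{ii}$. Since $P_t$ is doubly stochastic, $|P_t(i,\cdot)|^2$ is nonincreasing in $t$. It lies between $\frac1N\vee e^{-2\theta t}$ and $\frac1N+\frac{N-1}Ne^{-2\gap t}$. Therefore
\begin{equation}\label{eq:Gbounds}
\frac1N\vee\frac\gamma{\gamma+\theta}\le2\gamma G_i(\gamma)\le\frac1N+\frac{N-1}N\frac\gamma{\gamma+\gap}\le1.
\end{equation}
Under Assumption \ref{ass:p} we define the \emph{effective noise} $s$, the \emph{effective curvature} $\gamma$ and the ratio $\chi$ by
\begin{equation}\label{eq:scale}
s^2=\sigma^2G(\gamma),\qquad\gamma=s^{p-2},\qquad\chi=\frac{\max_iG_i(\gamma)}{\min_iG_i(\gamma)}.
\end{equation}
A solution exists by \eqref{eq:Gbounds} and continuity. It is unique for $p\ge2$ because $G$ is decreasing, and for $p<2$ because $\gamma G(\gamma)$ is nondecreasing. By \eqref{eq:Gbounds},
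\begin{equation}\label{eq:sp}
\frac{\sigma^2}{2N}\le s^p\le\frac{\sigma^2}{2N}+\frac{N-1}{2N}\frac{\gamma\sigma^2}{\gamma+\gap},\qquad\chi\le1+\frac\theta\gamma.
\end{equation}
Thus $s$ is small if $\sigma$ is small, and also for any fixed $\sigma$ if $N$ and $\gap$ are large. If $\theta=1$, $p\le2$ and $s\le1$, then $\chi\le2$ on every graph. Dependence of a constant on $\chi$ always means dependence on an upper bound for $\chi$.

\subsection{Tools from stochastic analysis}

Let $\mathbf B$ be a standard Brownian motion. A \emph{control} is a progressively measurable process $u$ with $\E\int|u|^2<\infty$ on bounded intervals. We use three known results.
\begin{itemize}
\item[(T1)] \cite{BD} If $J$ is a bounded measurable functional of the path on a bounded interval, then
\[
-\log\E e^{-J(\mathbf B)}=\inf_u\E\Big[J\Big(\mathbf B+\int^\cdot u\Big)+\frac12\int|u|^2\Big].
\]
\item[(T2)] \cite{Leh} Let $\Xi$ be an $\mathcal F_t$-measurable random vector and $W_r=\mathbf B_{t+r}-\mathbf B_t$ for $r\in[0,1]$. Then
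\[
\KL\Big(\Law\Big(\Xi,W+\int_t^{t+\cdot}u\Big)\,\Big|\,\Law(\Xi,W)\Big)\le\frac12\E\int_t^{t+1}|u|^2.
\]
This is F\"ollmer's entropy bound, applied conditionally on $\Xi$.
\item[(T3)] \cite[Theorem 2.1.1]{AT} If $Z$ is the supremum of an almost surely bounded, separable, centered Gaussian process with variances at most $v$, then $\PP(Z>\E Z+r)\le e^{-r^2/(2v)}$ for $r>0$.
\end{itemize}

\section{Interacting Stochastic Mirror Descent}\label{sec:ismd}

\subsection{A rescaling}

For $s,\gamma>0$, the process $(z^i_{t/\gamma}-z^*)/s$ solves an equation of the form \eqref{eq:ismd}, with $b,\theta,\sigma$ replaced by
\[
b(z^*+s\,\cdot)/(s\gamma),\qquad\theta/\gamma,\qquad\sigma/(s\sqrt\gamma).
\]
The new value of $\sigma^2G_i(1)$ is the old value of $\sigma^2G_i(\gamma)/s^2$. We keep the same symbols after rescaling. \emph{Propositions \ref{prop:conf} and \ref{prop:contr} and Lemma \ref{lem:visit} are in rescaled units. The theorems are in the original units.}

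The rescaled system will satisfy four conditions. In them $g(r)=a(r\wedge M)^\nu$, where $a,\nu>0$ and $M\ge r_1\ge\ell\ge1$. Also $q\ge2$, $\alpha\in(0,1]$, $K\ge1$, and $H$ is positive definite. With $m_q$ the $q$th moment of the norm of a standard Gaussian vector in $\R^d$, put
\[
K_1=\ell(2^q+3),\qquad K_0=K_1(2+2^qm_q).
\]
\begin{itemize}
\item[(H0)] $\chi^{-1}\le\sigma^2G_i(1)\le1$ for all $i$.
\item[(H1)] $g(r_1)\ge K_0$. There is a convex $\ell$-Lipschitz function $\rho$, of class $C^1$ away from $0$, with $\rho(0)=0$ and $\rho(y)\ge|y|$, such that
\[
\langle\nabla\rho(y),b(y+v)\rangle\ge2g(\rho(y))-\ell(1+|v|^q)\qquad\text{whenever }\rho(y)\ge r_1,\ v\in\R^d.
\]
\item[(H2)] $b(0)=0$ and $|b(z+v)-b(z)|\le K(1+|z|+|v|)^q\,m(v)^\alpha$ for all $z,v$.
\item[(H3)] There is a Borel set $S\subset\mathbb B_K$ with $|S|\ge1/K$ such that, for all $z,z'$ and $v=z-z'$,
\[
\langle Hv,b(z)-b(z')\rangle\ge K^{-1}\mathbf 1_S(z)\,m(v)^2-\delta\big(g(|z|)+g(|z'|)\big)|v|^2.
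\]
\end{itemize}
We call $d,\chi,a,\nu,r_1,\ell,q,\alpha,K,H$ the \emph{structural constants}. In rescaled units, $c$ and $C$ depend only on these. In particular they do not depend on $N,\cL,\sigma,M$ or $\delta$.

\begin{lemma}[The rescaled drift]\label{lem:rescale}
(i) Under Assumption \ref{ass:V} there are $s,\gamma>0$ for which (H0)--(H3) hold with $\delta=0$. These numbers and the structural constants depend only on $f,\Phi,\sigma,\theta$.

(ii) Under Assumption \ref{ass:p}, define $s,\gamma,\chi$ by \eqref{eq:scale}. If $s\le s_0$, then (H0)--(H3) hold with $\nu=p-1$, $M=1/s$ and $\delta=Cs$. Here $s_0\le1$, $C$ and all structural constants except $\chi$ depend only on $f,\Phi$.
\end{lemma}

The proof is in Appendix \ref{app}.

\subsection{Bounding the fluctuations of each particle}

In order to use (T1) later, we allow a control $u$ with values in $\R^{dN}$:
\begin{equation}\label{eq:ctrl}
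dz^i_t=\big(-(\cL\z_t)^i-b(z^i_t)+\sigma u^i_t\big)dt+\sigma\,dB^i_t,\qquad t\ge t_0,\qquad\max_i|z^i_{t_0}|=D.
\end{equation}
Let $r_2=r_1+1$ and $\tilde g(r)=g(r)\,(1\wedge(r-r_1)_+)$. Define a scalar process $R$ and a time $T_0$ by
\[
\dot R_t=\ell|u_t|^2-\tilde g(R_t),\qquad R_{t_0}=r_1\vee\ell D,\qquad T_0=\int_{r_2}^{r_2\vee\ell D}\frac{dr}{g(r)}.
\]
Then $R\ge r_1$, and $R$ is nonincreasing while $u=0$. Since $g(r_1)\ge\ell$, the time derivative of $\int_{r_2}^{r_2\vee R_t}dr/g(r)$ is at most $|u_t|^2-\mathbf 1_{\{R_t>r_2\}}$. Integrating this bound and the equation for $R$ gives
\begin{equation}\label{eq:R}
\int_{t_0}^T\mathbf 1_{\{R_t>r_2\}}dt\le T_0+\int_{t_0}^T|u|^2,\qquad\int_{t_0}^T\tilde g(R_t)\,dt\le\ell D+\ell\int_{t_0}^T|u|^2.
\end{equation}
In particular, if $u=0$ then $R_t\le r_2$ for $t\ge t_0+T_0$.

\begin{proposition}[Confinement under an arbitrary control]\label{prop:conf}
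Assume (H0) and (H1). There are random variables $\zeta^i_t\ge0$, not depending on $u$, such that for all $i$, $t\ge t_0$ and $k\ge1$,
\[
|z^i_t|\le R_t+\zeta^i_t,\qquad\|\zeta^i_t\|_k\le C_k.
\]
The constant $C_k$ depends only on $k,d,\ell,q$.
\end{proposition}

\begin{proof}
\emph{Step 1: removing the noise and the control.} Let $\xi$ and $\eta$ start from $0$ at time $t_0$ and solve
\[
d\xi=-(1+\cL)\xi\,dt+\sigma\,d\mathbf B,\qquad\dot\eta=-(1+|u|^2+\cL)\eta+\sigma u.
\]
The $d$ coordinates of the field $\xi$ are independent centered Gaussian fields, with variance at most $\sigma^2G_i(1)\le1$ at site $i$. The damping $|u|^2$ makes $\eta$ bounded for every control. Indeed, by Cauchy--Schwarz,
\[
|\eta^i_t|\le\sigma\int_{t_0}^te^{-(t-r)}|P_{t-r}(i,\cdot)|\,e^{-\int_r^t|u|^2}|u_r|\,dr\le\Big(\sigma^2G_i(1)\int_{t_0}^te^{-2\int_r^t|u|^2}|u_r|^2dr\Big)^{1/2}\le1.
\]
The remainder $y=\z-\xi-\eta$ is absolutely continuous, and
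\[
\dot y^i=-(\cL y)^i-b(y^i+\xi^i+\eta^i)+\xi^i+(1+|u|^2)\eta^i.
\]

\emph{Step 2: comparison with $R$.} Put $w^i=(\rho(y^i)-R)_+$, which vanishes at $t_0$. Suppose that $w^i>0$. Convexity gives $\langle\nabla\rho(y^i),y^j-y^i\rangle\le w^j-w^i$, and monotonicity of $g$ gives $2g(\rho(y^i))\ge\tilde g(R)+K_0$. The term $|u|^2\langle\nabla\rho(y^i),\eta^i\rangle\le\ell|u|^2$ is cancelled by $\dot R$. So (H1) yields, at almost every time with $w^i>0$,
\[
\dot w^i+(\cL w)^i\le\ell\big(1+(1+|\xi^i|)^q\big)+\ell(|\xi^i|+1)-K_0\le K_1(1+|\xi^i|^q)-K_0.
\]
Freeze the noise and apply Dynkin's formula to $r\mapsto w^{X_r}_{t-r}$, stopped at its first zero. This zero occurs by time $t-t_0$. Put $Y_r=\xi^{X_r}_{t-r}$ for $r\le t-t_0$ and $Y_r=0$ afterwards. We obtain
\[
w^i_t\le\mathbf E_i[U],\qquad U=\sup_{\tau\ge0}\int_0^\tau\big(K_1(1+|Y_r|^q)-K_0\big)dr.
\]
Thus $|z^i_t|\le R_t+\zeta^i_t$ with $\zeta^i_t=1+|\xi^i_t|+\mathbf E_i[U]$.

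\emph{Step 3: moments.} By Minkowski's inequality it suffices to bound $\|U\|_k$ for a fixed path of the walk. We have $\E[\xi_{t'}\mid\mathcal F_{t''}]=e^{-(t'-t'')}P_{t'-t''}\xi_{t''}$ for $t''\le t'$, and $P$ is stochastic. Hence each coordinate of the Gaussian process $Y$ has covariance at most $e^{-|r-r'|}$ in absolute value.

For an integer $n\ge1$, the norm $\|Y\|_{L^q(0,n)}$ is the supremum of $\int_0^n\langle\varphi,Y\rangle$ over the unit ball of the dual space. By Young's convolution inequality, each of these variables has variance at most $\|e^{-|\cdot|}\|_{L^{q/2}(\R)}\le2$. Also $\E\|Y\|_{L^q(0,n)}\le(m_qn)^{1/q}$. By (T3), the variable $Z_n=(\|Y\|_{L^q(0,n)}-(m_qn)^{1/q})_+$ satisfies $\PP(Z_n>r)\le e^{-r^2/4}$.

For $\tau\in[n-1,n]$, the integral defining $U$ is at most
\[
K_1(n+2^qm_qn+2^qZ_n^q)-K_0(n-1)=K_0+K_1(2^qZ_n^q-n).
\]
So $U\le K_0+K_1\sum_{n\ge1}(2^qZ_n^q-n)_+$. By the tail bound, the $L^k$ norms of these terms have a finite sum, bounded in terms of $k$ and $q$.
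\end{proof}

The next lemma shows that the fluctuations are not smaller than this scale. A confined particle visits every bounded set of substantial volume, however strong the interaction is.

\begin{lemma}[Visiting a set]\label{lem:visit}
Assume (H0)--(H3). Suppose that $u=0$ on $[t,t+1]$, and that $R_t\le r_2$ on an event $F\in\mathcal F_t$ with $\PP(F)\ge1/2$. Let $S'\subset\mathbb B_{K'}$ be Borel with $|S'|\ge1/K'$. Then for every $j$,
\[
\PP\big(F\cap\{z^j_{t+1}\in S'\}\big)\ge\varepsilon,
\]
where $\varepsilon>0$ depends only on $K'$ and the structural constants.
\end{lemma}

\begin{proof}
Shift time so that $t=0$, and work under $\PP_F=\PP(\cdot\mid F)$. The future increments of $\mathbf B$ are still Brownian. By Proposition \ref{prop:conf}, every moment of $z^l_r$ is bounded uniformly in $l$ and $r\in[0,1]$.

\emph{Step 1: a deterministic profile.} Let $\epsilon=1/(4\chi)$ and $\phi(w)=(w_+\wedge1)^\alpha$. Take a solution in $\R^N$ of
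\[
\dot w^l_r=-(\cL w_r)^l+\sigma^2P_{1-r}(j,l)-\epsilon\phi(w^l_r),\qquad w_0=0.
\]
One exists by Peano's theorem. It is nonnegative because $\phi$ vanishes on negative numbers. By (H0) and the monotonicity of $|P_r(l,\cdot)|$,
\[
2\epsilon\le\frac{1-e^{-2}}\chi\le\sigma^2\int_0^1|P_r(l,\cdot)|^2dr\le e^2\qquad\text{for all }l.
\]
Duhamel's formula and Cauchy--Schwarz give the first two bounds below. The third follows by summing the equation over $l$, since the columns of $\cL$ sum to zero:
\begin{equation}\label{eq:profile}
w^l_r\le e^2,\qquad w^j_1\ge\epsilon,\qquad\int_0^1\sum_l\phi(w^l_r)\,dr\le\sigma^2/\epsilon.
\end{equation}

\emph{Step 2: the cost of a shift.} For $\beta\in\R^d$ set $\hat z^l_r=z^l_r+w^l_r\beta$. This process starts from $\z_0$ and solves \eqref{eq:ctrl} with the control $\hat u$ given by
\[
\sigma\hat u^l_r=\big(\sigma^2P_{1-r}(j,l)-\epsilon\phi(w^l_r)\big)\beta+b(\hat z^l_r)-b(z^l_r).
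\]
For $\beta$ in a fixed ball, (H2) gives $\E_F|b(\hat z^l_r)-b(z^l_r)|^2\le C\phi(w^l_r)^2$. Using $\phi^2\le\phi$ and \eqref{eq:profile},
\[
\E_F\int_0^1|\hat u|^2\le C\sigma^2\int_0^1|P_r(j,\cdot)|^2dr+\frac C{\sigma^2}\int_0^1\sum_l\phi(w^l_r)\,dr\le C.
\]
By (T2) and the data processing inequality, $\KL(\Law(\hat z^j_1)\mid\Law(z^j_1))\le C$ under $\PP_F$.

\emph{Step 3: choice of the shift.} Choose a constant $K''$ with $\PP_F(|z^j_1|\le K'')\ge1/2$. Average over $w^j_1\beta$ uniformly distributed in $\mathbb B_{K'+K''}$. This shows that some $\beta$ with $|\beta|\le(K'+K'')/\epsilon$ satisfies
\[
\PP_F(\hat z^j_1\in S')\ge\frac{|S'|}{2|\mathbb B_{K'+K''}|}\ge c.
\]
Any two laws satisfy $\hat\nu(S')\log(1/\nu(S'))\le\KL(\hat\nu\mid\nu)+\log2$. Hence $\PP_F(z^j_1\in S')\ge e^{-(C+\log2)/c}$.
\end{proof}

\subsection{The error of each particle}

Under Assumption \ref{ass:p}, the rescaled initial distance is $D/s$ and $g(r)=a(r\wedge s^{-1})^{p-1}$. Since $r_2\ge\ell$, a change of variables gives
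\begin{equation}\label{eq:TD}
\frac{4T_0}\gamma\le T_D:=C_*\int_s^{s\vee D}(r\wedge1)^{1-p}\,dr,
\end{equation}
for a constant $C_*$ that depends only on $f,\Phi$. This burn-in is $O(D+1/\gamma)$ for $p>2$, $O(D+\log(1/s))$ for $p=2$, and $O(D+1)$ for $p<2$.

\begin{theorem}[Sharp variance reduction]\label{thm:error}
Let Assumption \ref{ass:p} hold. There are $s_0,C$, depending only on $f,\Phi$, and $c$, depending also on $\chi$, such that if $s\le s_0$ then
\begin{equation}\label{eq:error}
c\,s^p\le\E[f(x^i_t)-f(x^*)]\le C\,s^p\qquad\text{for all $i$ and all }t\ge T_D+1/\gamma.
\end{equation}
If $p=2$ and $\cX$ is bounded, then for all $\sigma,\theta,N,A,i$ and $t\ge0$, with $c,C$ depending only on $f,\Phi$,
\begin{equation}\label{eq:p2}
\E[f(x^i_t)-f(x^*)]\le C\big(e^{CD-ct}+\sigma^2G(1)\big)\le C\Big(e^{CD-ct}+\frac{\sigma^2}{2N}+\frac{N-1}{2N}\frac{\sigma^2}{1+\gap}\Big).
\end{equation}
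\end{theorem}

\begin{proof}
Use Lemma \ref{lem:rescale}(ii), and Proposition \ref{prop:conf} with $u=0$. For $t\ge T_D$ they give $\|z^i_t-z^*\|_k\le C_ks$. Convexity and Assumption \ref{ass:p} give
\[
f(x)-f(x^*)\le C\big(|x-x^*|^p+|x-x^*|^{p\vee2}\big).
\]
Since $Q$ is Lipschitz, the upper bound follows.

For the lower bound, apply Lemma \ref{lem:visit} with $F=\Omega$ and $S'=\mathbb B_2\setminus\mathbb B_1$. With probability at least $\varepsilon$ we have $|z^i_t-z^*|\ge s$. On that event $f(x^i_t)-f(x^*)\ge cs^p$, by \eqref{eq:Q} and Assumption \ref{ass:p}.

Now let $p=2$, so that $\gamma=1$ and $s^2=\sigma^2G(1)$. If $s>s_0$, the first inequality in \eqref{eq:p2} holds because $f$ is bounded on $\cX$. Otherwise $r_t=sR_t$ satisfies $\dot r=-a(r\wedge1)$ while $R>r_2$. Since $r\wedge1\ge1-e^{-r}$, we then have $\frac d{dt}(e^r-1)\le-a(e^r-1)$. Hence $r_t\le r_2s+e^{\ell D-at}$ for all $t$, and Proposition \ref{prop:conf} gives the first inequality. The second is \eqref{eq:Gbounds}.
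\end{proof}

\section{Convergence to stationarity without strong convexity}\label{sec:stat}

\subsection{A general bound}

Under synchronous coupling, a discrepancy between two solutions travels along a random walk. It shrinks when the particle carrying it is in $S$, and it may grow elsewhere. We show that the noise must spend energy proportional to $T$ to prevent the discrepancy from shrinking up to time $T$.

We call the system \emph{reversible} if $A$ is symmetric and $b=\nabla\cV$ for some $\cV$. Its semigroup $\mathcal T_t$ is then symmetric with respect to
\[
\pi_0(d\z)=e^{-2\mathcal W(\z)/\sigma^2}d\z,\qquad\mathcal W(\z)=\sum_i\cV(z^i)+\tfrac12\langle\z,\cL\z\rangle.
\]

\begin{proposition}[Exponential convergence, uniformly in the network]\label{prop:contr}
Assume (H0)--(H3) with $\delta\le\delta_0$, where $\delta_0>0$ depends only on the structural constants. There is a unique invariant law $\pi$. It satisfies $\int|z|^kd\pi^i\le C_k$ for all $i,k$, and
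\begin{equation}\label{eq:contr}
W_2(\Law(z^i_T),\pi^i)\le C(1+D)\exp\big(C\delta D-c(T-4T_0)\big)\qquad\text{for all $i$ and }T\ge0.
\end{equation}
In the reversible case $\pi\propto\pi_0$, and the generator has spectral gap at least $c$ in $L^2(\pi)$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to one path.} Let $\z$ start from $\z_0$ at time $0$. Let $\z'$ start from $0$ at an arbitrary time $-n\le0$, and drive both with the same noise. Put $v=\z-\z'$ and $e^i=\langle v^i,Hv^i\rangle$. For $z^i\in S$ we have $m(v^i)\ge|v^i|/(1+K+|z'^i|)$. So (H3) and convexity of the quadratic form give
\[
\dot e^i\le-(\cL e)^i-k^ie^i,\qquad k^i=\frac{c\,\mathbf 1_S(z^i)}{(1+|z'^i|)^2}-C\delta\big(g(|z^i|)+g(|z'^i|)\big).
\]
The potential $k$ is bounded. By comparison and the Feynman--Kac formula,
\[
e^i_T\le\mathbf E_i\Big[e_0^{X_T}\exp\Big(-\int_0^Tk_t^{X_{T-t}}dt\Big)\Big].
\]
Proposition \ref{prop:conf}, applied to $\z'$, gives $\|e^l_0\|_2\le C(1+D)^2$ for all $l$. By Cauchy--Schwarz,
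\begin{equation}\label{eq:FK}
\E e^i_T\le C(1+D)^2\sup_{j(\cdot)}\big(\E e^{-J}\big)^{1/2},\qquad J=2\int_0^Tk_t^{j(t)}dt,
\end{equation}
where $j(\cdot)$ ranges over deterministic piecewise constant paths.

Fix such a path and apply (T1) on $[-n,T]$. We must bound $\E J+\mathcal E/2$ from below, where now both copies solve \eqref{eq:ctrl} with a common control $u$, and $\mathcal E=\E\int_{-n}^T|u|^2$. Let $R,R'$ be their scalar processes.

\emph{Step 2: the expanding part.} We have $g(r+r')\le2^\nu(g(r)+g(r'))$, $g(r)\le ar^\nu$ and $g\le\tilde g+ar_2^\nu$. Proposition \ref{prop:conf} and \eqref{eq:R} therefore give
\begin{equation}\label{eq:expand}
\E\int_0^T\Big(g(|z_t^{j(t)}|)+g(|z_t'^{\,j(t)}|)\Big)dt\le C(T+D+\mathcal E).
\end{equation}

\emph{Step 3: the contracting part.} Let $\varepsilon$ be the constant of Lemma \ref{lem:visit} for the set $S$, and let $F_t=\{R_t\vee R'_t\le r_2\}$. Call $t\in[0,T-1]$ \emph{good} if
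\[
\PP(F_t)\ge\frac12\qquad\text{and}\qquad\E\int_t^{t+1}|u|^2\le\frac{\varepsilon^2}4.
\]
By \eqref{eq:R}, $\int_0^T\PP(F_t^c)\,dt\le T_0+2\mathcal E$. By Markov's inequality, the set $\mathcal G$ of good times satisfies
\begin{equation}\label{eq:good}
|\mathcal G|\ge T-1-2T_0-C_1\mathcal E,\qquad C_1=4+4/\varepsilon^2.
\end{equation}
Fix $t\in\mathcal G$ and put $j=j(t+1)$. Consider the event
\[
E_t=\{z^j_{t+1}\in S,\ |z'^j_{t+1}|\le K_2\}.
\]
Suppose first that the control is switched off at time $t$. Lemma \ref{lem:visit} gives $\PP(F_t,\,z^j_{t+1}\in S)\ge\varepsilon$. For a large constant $K_2$, Proposition \ref{prop:conf} gives $\PP(F_t,\,|z'^j_{t+1}|>K_2)\le\varepsilon/2$. So $E_t$ has probability at least $\varepsilon/2$.

Now restore the control. By (T2) with $\Xi=(\z_t,\z'_t)$ and Pinsker's inequality, the probability of $E_t$ changes by at most $\frac12(\E\int_t^{t+1}|u|^2)^{1/2}\le\varepsilon/4$. Hence $\PP(E_t)\ge\varepsilon/4$ under the actual control. Together with \eqref{eq:expand}, this gives
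\[
\E J\ge c_1|\mathcal G|-C_2\delta(T+D+\mathcal E).
\]
Decrease $c_1$ so that $c_1C_1\le1/4$, and take $\delta_0=\min\{1/4,c_1/2\}/C_2$. By \eqref{eq:good}, for every control,
\[
\E J+\tfrac12\mathcal E\ge\tfrac{c_1}2(T-4T_0)-c_1-C_2\delta D.
\]
Insert this into \eqref{eq:FK} through (T1). For the uncontrolled copies, uniformly in $n$ and $i$, we get
\begin{equation}\label{eq:sync}
\|z^i_T-z'^i_T\|_2\le C(1+D)\exp\big(C\delta D-\tfrac{c_1}8(T-4T_0)\big).
\end{equation}

\emph{Step 4: the invariant law.} Take $\z_0=0$ in \eqref{eq:sync}. It shows that the laws of the system started from $0$ are Cauchy in $W_2$ as time tends to infinity. Their limit $\pi$ is invariant by the Feller property, and it inherits the moment bounds of Proposition \ref{prop:conf}. Letting $n\to\infty$ in \eqref{eq:sync} proves \eqref{eq:contr}. The same bound, multiplied by $\sqrt N$, holds for the joint law. So every initial state is attracted to $\pi$, which proves uniqueness.

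In the reversible case, $\int\varphi\,\mathcal T_t\psi\,d\pi_0=\int\psi\,\mathcal T_t\varphi\,d\pi_0$ for $\varphi,\psi\in C_c^\infty$. Letting $t\to\infty$ gives $\pi\propto\pi_0$. Since $D$ is bounded on the support of $\varphi$, we also have
\[
\int\varphi\,\big(\mathcal T_t\varphi-\pi(\varphi)\big)\,d\pi\le C_{\varphi}\,e^{-ct}.
\]
The left side is the Laplace transform of the spectral measure of $\varphi-\pi(\varphi)$. That measure is therefore supported in $[c,\infty)$, whatever the value of $C_\varphi$. Density of $C_c^\infty$ in $L^2(\pi)$ gives the spectral gap.
\end{proof}

\subsection{A convex mirrored objective}

\begin{theorem}[Exponential convergence of ISMD in the convex case]\label{thm:convex}
Let Assumption \ref{ass:V} hold, and let $\sigma>0$ and $\theta\ge0$ be arbitrary. There are $c,C>0$, depending only on $f,\Phi,\sigma,\theta$, with the following property. For every $N$ and every doubly stochastic $A$, the system \eqref{eq:ismd} has a unique invariant law $\pi$, and for all $t\ge0$,
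\begin{gather}
\max_iW_2(\Law(z^i_t),\pi^i)\le Ce^{CD-ct},\label{eq:cvxW}\\
\frac1N\sum_i\E[f(x^i_t)-f(x^*)]\le Ce^{CD-ct}+\frac{\sigma^2}{2N}\|\Delta\Phi^*\|_\infty+\frac L{4\mu^2}\frac{N-1}N\frac{d\sigma^2}{\gap+\kappa}.\label{eq:cvxf}
\end{gather}
If $A$ is symmetric, the generator has spectral gap at least $c$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:rescale}(i) and Proposition \ref{prop:contr}. Since $T_0\le CD$, we obtain \eqref{eq:cvxW} and the spectral gap. We have $|\nabla f(x)|\le L|x-x^*|$ and, by Proposition \ref{prop:conf}, $\|z^i_t-z^*\|_2\le C(1+D)$. Hence \eqref{eq:cvxW} gives
\[
|\E f(x^i_t)-\E_\pi f(x^i)|\le Ce^{CD-ct}.
\]
It remains to bound the stationary error, for which we use the two Lyapunov functions of \cite{BKPP}. Let $\bar z=\frac1N\sum_iz^i$. Apply It\^o's formula at stationarity to $\frac12\sum_i|z^i-\bar z|^2$ and to $\Phi^*(\bar z)-\langle x^*,\bar z\rangle$. Since $\sum_i\langle z^i-\bar z,b(z^i)\rangle\ge\kappa\sum_i|z^i-\bar z|^2$, we get
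\[
(\gap+\kappa)\sum_i\E_\pi|z^i-\bar z|^2\le\frac{(N-1)d\sigma^2}2,\qquad\frac1N\sum_i\E_\pi\langle Q(\bar z)-x^*,\nabla f(x^i)\rangle\le\frac{\sigma^2}{2N}\|\Delta\Phi^*\|_\infty.
\]
Because $f$ is convex and $L$-smooth with $\nabla f(x^*)=0$,
\[
f(x^i)-f(x^*)\le\langle x^i-x^*,\nabla f(x^i)\rangle-\frac{|\nabla f(x^i)|^2}{2L}\le\langle Q(\bar z)-x^*,\nabla f(x^i)\rangle+\frac L{2\mu^2}|z^i-\bar z|^2.
\]
Averaging over $i$ and integrating against $\pi$ proves \eqref{eq:cvxf}.
\end{proof}

\begin{remark}[Optimality]
The condition on the minimizers is necessary already for $N=1$. A convex $\cV$ violating it has $\int e^{-2\cV/\sigma^2}=\infty$, and there is no invariant law. For Lipschitz $f$, the spectral gap cannot be upgraded to a log-Sobolev inequality, because $\bar z$ then has no Gaussian tail under $\pi$. Finally, $c$ must in general depend on $\theta$, by the next theorem with $p>2$.
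\end{remark}

\subsection{General mirror maps}

\begin{theorem}[The sharp rate of convergence of ISMD]\label{thm:sharp}
Let Assumption \ref{ass:p} hold, and define $s,\gamma,\chi$ by \eqref{eq:scale} and $T_D$ by \eqref{eq:TD}. There are $s_0,c,C>0$, depending only on $f,\Phi,\chi$, such that the following statements hold whenever $s\le s_0$.
\begin{itemize}
\item[(i)] There is a unique invariant law $\pi$, and for all $i$ and $t\ge0$,
\[
W_2(\Law(z^i_t),\pi^i)\le C(s+D)\,e^{CD}\,e^{-c\gamma(t-T_D)}.
\]
\item[(ii)] For some initial state with $D\le Cs$, we have $W_2(\Law(z^i_t),\pi^i)\ge s$ for all $i$ and all $t\le c/\gamma$.
\item[(iii)] In the reversible case, the spectral gap of the generator lies in $[c\gamma,C\gamma]$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:rescale}(ii), Proposition \ref{prop:contr} applies once $\delta=Cs\le\delta_0$. The rescaled initial distance is $D/s$, and $\delta D/s=CD$. This proves (i) and the lower bound in (iii). For the rest we use rescaled units.

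For (ii), let $C_3$ bound $\int|z|\,d\pi^i$ for all $i$. Start all particles at one point of norm $C_3+2$. Proposition \ref{prop:conf} and (H2) give $\E|b(z^l_t)|\le C$. By Duhamel's formula, $|\E z^i_t|\ge C_3+2-Ct$. So for $t\le1/C$, the means of $\Law(z^i_t)$ and $\pi^i$ differ by at least $1$.

For the upper bound in (iii) we integrate by parts under $\pi$. This is justified by a cut-off, because $b\in W^{1,1}_{\rm loc}$ by \eqref{eq:b}, $\operatorname{div}b$ is bounded below by \eqref{eq:defect}, and $\pi$ has all moments. Put
\[
Z=\sum_iz^i,\qquad Y=\sum_i\nabla_i\mathcal W=\sum_ib(z^i).
\]
Then
\[
\E_\pi\langle Z-\E_\pi Z,Y\rangle=\frac{\sigma^2Nd}2,\qquad\E_\pi|Y|^2=\frac{\sigma^2}2\sum_i\E_\pi\operatorname{div}b(z^i).
\]
The Dirichlet energies of the coordinates of $Z$ also sum to $\sigma^2Nd/2$. By Cauchy--Schwarz, the spectral gap is at most
\[
\frac{\sigma^2Nd/2}{\E_\pi|Z-\E_\pi Z|^2}\le\frac1{Nd}\sum_i\E_\pi\operatorname{div}b(z^i).
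\]
The matrix $\Pi=(1+\cL)^{-1}$ is stochastic, and $\Pi_{ii}=2G_i(1)$. Another integration by parts gives
\[
\sigma^2G_i(1)\,\E_\pi\operatorname{div}b(z^i)=\E_\pi\Big\langle b(z^i),\sum_j\Pi_{ij}\nabla_j\mathcal W\Big\rangle=\E_\pi\Big\langle b(z^i),\,z^i+\sum_j\Pi_{ij}\big(b(z^j)-z^j\big)\Big\rangle\le C,
\]
by (H2) and the moment bounds on $\pi$. By (H0), the rescaled gap is at most $C\chi$.
\end{proof}

If $D\le Cs$, then $\gamma T_D$ is bounded. Parts (i) and (ii) thus show that the worst-case time to come within distance $s/2$ of stationarity from such states has order exactly $1/\gamma$, with or without reversibility.

\subsubsection{On the tradeoff between noise reduction and speed}

By Theorems \ref{thm:error} and \ref{thm:sharp}, when $\chi$ is bounded the network acts only through $s$, and
\[
\text{relaxation rate}\asymp(\text{stationary error})^{1-2/p}.
\]
Two examples follow from the eigenvalues of $\cL$. In both $\chi=1$, and we assume $\gamma\le\theta$.
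\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
Graph&Order of $G(\gamma)$&Order of $s$\\\hline
Complete&$(N\gamma)^{-1}+\theta^{-1}$&$(\sigma^2/N)^{1/p}+\sigma/\sqrt\theta$\\
Cycle&$(N\gamma)^{-1}+(\gamma\theta)^{-1/2}$&$(\sigma^2/N)^{1/p}+(\sigma^4/\theta)^{1/(p+2)}$
\end{tabular}
\end{center}
Take $p=4$, $\theta=1$ and small $\sigma$. Each particle has error of order $\sigma^2/N+\sigma^4$ on the complete graph, and $\sigma^2/N+\sigma^{8/3}$ on the cycle. At $\kappa=0$, the last term of \eqref{eq:old} would be of order $\sigma^2$ and $N^2\sigma^2$ respectively.

Now take $p=3/2$ and a fixed $\sigma$, on the complete graph with $N$ and $\theta$ large. The relaxation rate has order $N^{1/3}\wedge\theta^{1/4}$. Here interaction improves both the error and the rate without bound.

\section{Conclusion}

The strong convexity constant in \eqref{eq:old} can be replaced by a curvature that the noise creates. For a convex mirrored objective, this curvature is bounded below uniformly over all networks of a given interaction strength. At a minimum of order $p$ it is $s^{p-2}$ up to constants, also for mirror maps whose drift is neither monotone nor a gradient.

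The constants depend on the objective and on the dimension, and we have not made this dependence explicit. Theorem \ref{thm:sharp} requires an interior minimizer, small effective noise and a bound on $\chi$. Boundary minimizers and time discretization are not treated.

\appendix
\section{Auxiliary results for Section \ref{sec:ismd}}\label{app}

We first show that growth forces curvature on a set of positive volume.

\begin{lemma}[Contact set]\label{lem:abp}
Let $h$ be convex and differentiable on a convex set containing $\mathbb B_2$. Suppose that $h(0)=\min h=0$ and that $h(x)\ge a_0>0$ for $1\le|x|\le2$. Suppose also that $|\nabla h(x)-\nabla h(x')|\le\Lambda(|x|+|x'|)^{p-2}|x-x'|$ on $\mathbb B_2$, with $p>1$. Then there is a compact $S\subset\mathbb B_1$ with $|S|\ge c$ such that
\[
\langle x-x',\nabla h(x)-\nabla h(x')\rangle\ge c\,m(x-x')^2\qquad\text{for $x\in S$ and all }x'.
\]
The constant $c$ depends only on $a_0,\Lambda,p,d$.
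\end{lemma}

\begin{proof}
Let $\epsilon=a_0/8$. Let $S$ be the compact set of all minimizers over $\mathbb B_2$ of the functions
\[
h(x)-\epsilon|x|^2-\langle\beta,x\rangle,\qquad\epsilon/2\le|\beta|\le\epsilon.
\]
Each of these functions vanishes at $0$ and is positive for $1\le|x|\le2$. Its minimizers therefore satisfy $|x|<1$ and $\Gamma(x):=\nabla h(x)-2\epsilon x=\beta$.

Since $|\Gamma(x)|\le\Lambda|x|^{p-1}+2\epsilon|x|$, the set $S$ lies at distance at least $c$ from $0$. So $\Gamma$ is $C$-Lipschitz on $S$. It maps $S$ onto an annulus of fixed volume, which gives $|S|\ge c$.

For $x\in S$ and $x'\in\mathbb B_2$, minimality reads
\[
h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\epsilon|x'-x|^2.
\]
Adding the tangent inequality at $x'$ proves the claim for $|x'-x|\le1$. For larger distances, use the monotonicity of the directional derivative along the ray from $x$ to $x'$.
\end{proof}

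\begin{proof}[Proof of Lemma \ref{lem:rescale}]
Translate so that $z^*=0$ and $x^*=0$. In this proof $b$ is the original drift, and $b_s(z)=b(sz)/(s\gamma)$ is the rescaled one.

\emph{Part (i).} Normalize $\cV(0)=0$. Since $\cV$ is convex with bounded set of minimizers and has a Lipschitz gradient, there is $a_1>0$ with $a_1|z|-C\le\cV(z)\le C|z|^2$. Take $\rho=|\cdot|$, $\ell=1$ and $q=2$, which fixes $K_0$.

Put $s=\sigma/\sqrt{2\gamma}$, and choose $\gamma$ so that $a_1/(s\gamma)=a_1\sqrt{2/\gamma}/\sigma$ equals $2K_0$. By \eqref{eq:Gbounds}, (H0) holds with $\chi=1+\theta/\gamma$. Convexity gives
\[
\langle y,b_s(y+v)\rangle\ge\frac{\cV(s(y+v))-\cV(sv)}{s^2\gamma}\ge2K_0|y|-C_4(1+|v|^2).
\]
So (H1) holds with $M=r_1=C_4\vee1$, $\nu=1$ and $a=K_0/r_1$. Condition (H2) holds with $\alpha=1$ because $b_s$ is Lipschitz. Finally, apply Lemma \ref{lem:abp} with $p=2$ to $\cV(r_0\,\cdot)$, where $r_0$ exceeds the norm of every minimizer. After a dilation, this gives (H3) with $H=I$ and $\delta=0$.

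\emph{Part (ii).} Condition (H0) is \eqref{eq:scale}. We have
\begin{equation}\label{eq:Q}
\begin{aligned}
|Q(z)-Q(z')-H(z-z')|&\le C\big(m(z)+m(z')\big)|z-z'|&&\text{for all }z,z',\\
|Q(z)-Q(z')|&\ge c\,m(z-z')&&\text{for }|z|\le c\text{ and all }z'.
\end{aligned}
\end{equation}
The first bound uses the Lipschitz continuity of $\nabla^2\Phi^*$ when both points are near $0$, and that of $Q$ otherwise. For the second, let $e$ be a unit vector. The function $r\mapsto\langle Q(z+re)-Q(z),e\rangle$ is nondecreasing, and it is at least $cr$ for small $r$.

In particular $m(Q(z))\asymp m(z)$. With $v=z-z'$, Assumption \ref{ass:p} and \eqref{eq:Q} now give
\begin{gather}
|b(z)-b(z')|\le C\big(m(z)+m(z')\big)^{p-2}|v|,\qquad\langle Q(z),b(z)\rangle\ge c\,m(z)^p,\label{eq:b}\\
\langle Hv,b(z)-b(z')\rangle\ge\langle Q(z)-Q(z'),b(z)-b(z')\rangle-C\big(m(z)+m(z')\big)^{p-1}|v|^2.\label{eq:defect}
\end{gather}
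The first term on the right of \eqref{eq:defect} is nonnegative because $f$ is convex.

\emph{Verification of (H2).} Let $M=1/s\ge1$, so that $m(sy)=s(|y|\wedge M)$. By \eqref{eq:b},
\[
|b_s(y+v)-b_s(y)|\le C\big(|y|\wedge M+|y+v|\wedge M\big)^{p-2}|v|.
\]
The bracket lies between $m(v)$ and $2(|y|\wedge M)+|v|$. Use the lower estimate if $p<2$ and the upper one if $p\ge2$. This proves (H2) with $q=p\vee2$ and $\alpha=(p-1)\wedge1$. With Young's inequality it also gives, for every $\epsilon>0$,
\begin{equation}\label{eq:pert}
|b_s(y+v)-b_s(y)|\le\epsilon(|y|\wedge M)^{p-1}+C_\epsilon(1+|v|^q).
\end{equation}

\emph{Verification of (H1).} We construct a convex Lipschitz function $\rho_0\ge|\cdot|$, vanishing at $0$ and $C^1$ elsewhere, such that
\begin{equation}\label{eq:rho}
\langle\nabla\rho_0(y),b(y)\rangle\ge c\,m(y)^{p-1}\qquad\text{for }y\ne0.
\end{equation}
In the Euclidean case take $\rho_0=|\cdot|$. The left side is then at least $(f(y)-f(0))/|y|$, which is nondecreasing along rays, so \eqref{eq:rho} follows from the growth of $f$.

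If $\cX$ is bounded, take
\[
\rho_0(y)=\big(\|H^{-1}\|\,\langle y,Hy\rangle\big)^{1/2}+C_5\big(\Phi^*(y)-\Phi^*(0)\big).
\]
The second term is convex and nonnegative, and its gradient $C_5Q$ is bounded. By \eqref{eq:b}, it contributes at least $cC_5\,m(y)^p$ to the left side of \eqref{eq:rho}. By \eqref{eq:b} and \eqref{eq:defect} with $z'=0$, the first term contributes at least $c|y|^{p-1}$ on a fixed small ball. Outside that ball it contributes at least $-C$, since $b$ is bounded. So \eqref{eq:rho} holds for large $C_5$.

Set $\rho(y)=\rho_0(sy)/s$, which has the same Lipschitz constant as $\rho_0$. By \eqref{eq:rho}, and \eqref{eq:pert} with small $\epsilon$,
\[
\langle\nabla\rho(y),b_s(y+v)\rangle\ge2a(\rho(y)\wedge M)^{p-1}-\ell(1+|v|^q)
\]
for some $a,\ell$ depending only on $f,\Phi$, with $\ell$ at least that Lipschitz constant. Choose $r_1\ge\ell$ with $ar_1^{p-1}\ge K_0$, and require $s_0\le1/r_1$. This proves (H1).

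\emph{Verification of (H3).} For small $s$, Lemma \ref{lem:abp} applies to $h(x)=s^{-p}(f(sx)-f(0))$, with constants independent of $s$. Call the resulting set $S_h$, and put $S=s^{-1}Q^{-1}(sS_h)$, using the local inverse of $Q$ at $0$. This inverse is bi-Lipschitz, so $S\subset\mathbb B_C$ and $|S|\ge c$.

Let $z\in S$, $x=Q(sz)/s$ and $x'=Q(sz')/s$. By \eqref{eq:Q}, $m(x-x')\ge c\,m(z-z')$. Hence
\[
s^{-p}\langle Q(sz)-Q(sz'),b(sz)-b(sz')\rangle=\langle x-x',\nabla h(x)-\nabla h(x')\rangle\ge c\,m(z-z')^2.
\]
For arbitrary $z,z'$, apply \eqref{eq:defect} at $(sz,sz')$ and divide by $s^p$. The result is
\[
\langle Hv,b_s(z)-b_s(z')\rangle\ge c\,\mathbf 1_S(z)\,m(v)^2-Cs\big(|z|\wedge M+|z'|\wedge M\big)^{p-1}|v|^2,
\]
which gives (H3) with $\delta=Cs$.
\end{proof}

\end{document}
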